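# On the ratio of the largest eigenvalue to the trace when only finitely many moments are Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a $p\times n$ Gaussian data matrix, the ratio $U$ of the largest sample eigenvalue to the average eigenvalue has a Tracy–Widom limit. Nadler derived a correction of order $p^{-2/3}$ under smoothness assumptions. We determine how far these approximations extend when the direction of the data matrix is only a $t$-design, that is, matches the uniform distribution in moments up to order $2t+1$. We treat real and complex data with $n\ge p$ and $p/n\to c\in(0,1]$, excluding real square matrices. When $t/p^{1/3}\to\infty$, we find the worst-case change in the distribution function of $U$ at each fixed point of the Tracy–Widom scale, including its exact constant. The Tracy–Widom law holds for all designs if and only if $t/p^{1/3}\to\infty$. The term of order $p^{-2/3}$ is common to all designs if and only if $t/p^{5/3}\to\infty$. We also construct ensembles in which $U$ is independent of an exactly chi-square trace and the largest eigenvalue has the Wishart law to any prescribed polynomial accuracy, while the law of $U$ is off by order $p^{-1/3-\varepsilon}$.

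*Keywords:* Fixed-trace Wishart matrices; Tracy–Widom distribution; Spherical and quantum designs; Markov–Stieltjes inequalities; Deconvolution.

*Subject classification:* 60B20, 62E20, 62H10, 41A29

## 1. Introduction

Let $X$ be a random $p\times n$ matrix, real ($\beta=1$) or complex ($\beta=2$). Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $XX^H/n$, let $T$ be their average, and put $U=\ell_1/T$. Throughout,

$$p,n\to\infty,\qquad p/n\to c\in(0,1],\qquad n\ge p,\qquad n>p\ \text{ if }\beta=1. \tag{1.1}$$

Write $d=\beta np$ and

$$\mu=\frac{(\sqrt n+\sqrt p)^2}{n},\qquad \sigma=\sqrt{\frac\mu n}\Big(\frac1{\sqrt n}+\frac1{\sqrt p}\Big)^{1/3}.$$

Our results are unchanged if $\mu$ is altered by $O(1/p)$ and $\sigma$ by a factor $1+o(1)$, as in [6, 14].

The ratio depends only on the direction $\Theta=X/\|X\|_F$, a point of the unit sphere in $\mathbb R^d$. For standard Gaussian $X$, this direction is uniform and independent of $T\sim\chi^2_d/d$. In that case let $F$ and $H$ be the distribution functions of $(\ell_1-\mu)/\sigma$ and $(U-\mu)/\sigma$. Both tend to the Tracy–Widom distribution $TW_\beta$, by [11, 12] and the concentration of $T$. Nadler [15] obtained the refinement

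$$H(s)-F(s)=-\frac1{\beta np}\Big(\frac\mu\sigma\Big)^2TW_\beta''(s)+o(p^{-2/3}) \tag{1.2}$$

by deconvolving the trace. He assumed that (i) $H'''$ is uniformly bounded and (ii) $F'$ and $F''$ converge to $TW_\beta'$ and $TW_\beta''$. He asked whether (i) can be dropped.

One application mentioned in [15] is to quantum information, where $\Theta\Theta^H$ is the reduced density matrix of a random bipartite state. Uniformly random states are expensive to prepare, and designs are the usual substitute. We call a probability measure $\nu$ on the sphere a *$t$-design* if it agrees with the uniform measure on all polynomials of degree at most $2t+1$ in the real coordinates. For $\beta=2$ this is, up to a random global phase, the usual notion of a state $t$-design. Put

$$H_\nu(s)=\nu\big[(U-\mu)/\sigma<s\big].$$

We ask how large $t$ must be for the Tracy–Widom law, and then for its correction, to survive. Our main result is that for fixed $s$ and $t/p^{1/3}\to\infty$,

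$$\sup_{t\text{-designs }\nu}|H_\nu(s)-H(s)|\sim\pi\eta\,TW_\beta'(s),\qquad \eta=\frac{(1/\sqrt n+1/\sqrt p)^{-1/3}}{\sqrt{\beta t\,(1+t/d)}}. \tag{1.3}$$

For $t\le d$ we have $\eta\asymp(p^{1/3}/t)^{1/2}$. The limit law is therefore guaranteed only for $t\gg p^{1/3}$, and the correction only for $t\gg p^{5/3}$. The designs that give the lower bound also show that (1.2) does not follow from independence of $U$ and $T$ together with (ii).

There is a simple heuristic for (1.3). A Gaussian variable shares its first $2t$ moments with a Gauss quadrature whose nodes are about $\pi/\sqrt t$ apart. The norm of a real Gaussian matrix has a unit gradient, as a single coordinate does, and it fluctuates on the scale $p^{-1/6}$. For $t\ll d$, formula (1.3) is the error that would result from discretizing the norm with the same spacing.

The closest earlier results concern other features of designs. Liu, Lloyd, Zhu and Zhu [13] showed that designs of logarithmic order have nearly maximal entanglement min-entropy, which means $\mathbb E_\nu\log U=O(1)$. Hung [10] used Gauss–Jacobi quadrature to construct $k$-designs in dimension $D$ for which an output probability is at Kolmogorov distance at least of order $\sqrt{D/(k(D+k))}$ from the Porter–Thomas law. That statistic is a polynomial in the state, whereas $U$ is not. The use of quadrature and sandwiching polynomials for bounded independence appears in [1, 5].

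In random matrix theory, Feldheim and Sodin [7] showed that orthogonal polynomials of degree about $p^{1/3}$ resolve the spectral edge of matrices with independent entries. For such matrices, with all moments bounded, Schnelli and Xu [17] proved the rate $p^{-1/3+\varepsilon}$. Higher Gaussian corrections are studied in [2]. We know of no earlier determination of the edge distribution over all designs.

Our one-dimensional tools are classical. They are Szegő functions and the Markov–Stieltjes construction [19], the potential theory of weighted polynomials [16], and the representation of an external field by nested intervals [3]. The constant $\pi$ is that of Beurling's extremal problem [20].

## 2. The worst-case error of a design

We begin with notation. Fix $s\in\mathbb R$. The symbols $\Pr$ and $\mathbb E$ refer to the uniform measure. Constants $C,c_0>0$ do not depend on $p$, and all statements are for large $p$.

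Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $\Theta\Theta^H$, so that $U=py_1$. Set

$$y_0=\frac{\mu+\sigma s}{p},\qquad \Delta=\frac\sigma p,\qquad \xi=\xi(y)=\frac{y-y_0}{\Delta},\qquad \xi_i=\xi(y_i).$$

Then $H_\nu(s)=\nu[y_1<y_0]$, $y_0\asymp p^{-1}$, $\Delta\asymp p^{-5/3}$, and

$$\frac1{\eta\Delta}\sim\sqrt{\frac{t(t+d)}{y_0(1-y_0)}}. \tag{2.1}$$

**Singling out one eigenvalue.** Define

$$\alpha=\tfrac\beta2(n-p+1)-1\ge0,\qquad \gamma=\tfrac\beta2(n-1)(p-1)-1,\qquad w(y)=y^\alpha(1-y)^\gamma .$$

The eigenvalues have density proportional to $\prod y_i^\alpha\prod_{i<j}|y_i-y_j|^\beta$ on the simplex. Let $z^{(i)}=(y_j/(1-y_i))_{j\ne i}$. A change of variables gives a positive measure $\lambda$ such that, for $\Psi$ symmetric in $z$,

$$\mathbb E\sum_i\Psi(y_i,z^{(i)})=\iint\Psi(y,z)\,w(y)|Q_z(y)|\,dy\,\lambda(dz),\qquad Q_z(y)=\prod_{j=1}^{p-1}\big(y-(1-y)z_j\big)^\beta. \tag{2.2}$$

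The polynomial $Q_z$ has degree $\beta(p-1)$, and $Q_{z^{(i)}}(y_i)$ has sign $(-1)^{\beta(i-1)}$.

**A family of intervals.** Let $W(y)=\alpha^2/y+\gamma^2/(1-y)$. For $L>\alpha+\gamma$, the intervals $J_L=\{W\le L^2\}=[a_L,b_L]\subset[0,1)$ increase with $L$, and

$$L^2(y-a_L)(b_L-y)=y(1-y)\big(L^2-W(y)\big). \tag{2.3}$$

Put $L_0=\alpha+\gamma+\beta(p-1)=d/2-2$. At $y_*=(\sqrt n+\sqrt p)^2/(np)$, the two terms of $W$ are, up to $O(p^2)$,

$$\tfrac{\beta^2}4np(\sqrt n-\sqrt p)^2\qquad\text{and}\qquad\tfrac{\beta^2}4np\big[np-2(n+p)+(\sqrt n+\sqrt p)^2\big].$$

Thus $W(y_*)=L_0^2+O(p^2)$. For $y\sim y_*$ we also have $W'(y)/L_0^2\to1-\big(\frac{1-\sqrt c}{1+\sqrt c}\big)^2>0$, so that $W'(y)\Delta\asymp p^{7/3}$. Consequently

$$W(y)=L_0^2+O(p^{7/3})\quad\text{for bounded }\xi. \tag{2.4}$$

If $L=L_0+O(p^{1/3})$, it follows that $b_L=y_0+O(\Delta)$. Since $a_Lb_L=\alpha^2/L^2$, we then have $pa_L\to(1-\sqrt c)^2$ and $b_L-a_L\asymp1/p$.

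For $y\in(0,1)\setminus J_L$ define

$$G_L(y)=\int\frac{L\,dx}{\sqrt{x(1-x)(W(x)-L^2)}},\qquad I_L(y)=\int\sqrt{\frac{W(x)-L^2}{x(1-x)}}\,dx,$$

with both integrals taken over the gap between $J_L$ and $y$. On $J_L$ set both functions to zero. By Fubini's theorem,

$$I_L(y)=\int_L^\infty G_{L'}(y)\,dL'. \tag{2.5}$$

Write $I=I_{L_0}$. By (2.4), $I=O(1)$ for bounded $\xi$.

**The Szegő function.** For $[a,b]=J_L$ substitute

$$y=\tfrac{a+b}2+\tfrac{b-a}4(\zeta+\zeta^{-1}),\qquad|\zeta|\le1.$$

By (2.3), $G_L=-\log|\zeta|$. There are factorizations

$$y=A_0(1+r_0\zeta)(1+r_0/\zeta),\qquad 1-y=A_1(1-r_1\zeta)(1-r_1/\zeta),\qquad 0<r_0,r_1\le1,$$

where $A_0(1-r_0^2)=\sqrt{ab}=\alpha/L$ and $A_1(1-r_1^2)=\sqrt{(1-a)(1-b)}=\gamma/L$. Define

$$D(\zeta)=A_0^\alpha A_1^\gamma(1+r_0\zeta)^{2\alpha}(1-r_1\zeta)^{2\gamma},\qquad E_L(\zeta)=\zeta^{L-\alpha-\gamma}\frac{D(\zeta)}{w(y)}.$$

As $2\alpha$ and $2\gamma$ are nonnegative integers, $D$ is a polynomial. On the unit circle $|E_L|=1$, and differentiation gives

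$$\frac{\zeta E_L'(\zeta)}{E_L(\zeta)}=L-\frac{\alpha A_0(1-r_0^2)}{y}-\frac{\gamma A_1(1-r_1^2)}{1-y}=\frac{L^2-W(y)}L. \tag{2.6}$$

Hence $|E_L|=e^{I_L(y)}$ for $y\in(0,1)$.

**The angle near $y_0$.** Let $[a,b]$ be any interval containing $[y_0-\Delta,y_0+\Delta]$. Parametrize it by $y=\frac{a+b}2+\frac{b-a}2\cos\theta$, with $\theta\in[-\pi,0]$, and let $\theta_0$ correspond to $y_0$. Put

$$r=y'(\theta_0)=\sqrt{(y_0-a)(b-y_0)},\qquad\hat\xi=r(\theta-\theta_0)/\Delta.$$

The identity $r|\sin\theta_0|=2r^2/(b-a)$ and Taylor's formula give

$$r|\sin\theta_0|\ge\Delta,\qquad|\xi-\hat\xi|\le\hat\xi^2/2. \tag{2.7}$$

By monotonicity, also $\hat\xi=\xi+O(\xi^2)$ as $\xi\to0$.

We need two lemmas, proved in the appendix. For the first, put

$$\varphi(\xi)=\big(1+\max(-\xi,0)\big)^{-2},\qquad Z_u=\sum_i\varphi(\xi_i)e^{uI(y_i)},\qquad Z=Z_0.$$

**Lemma 1.** *Under (1.1) the following hold.*

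*(a) The density of $\xi_1$ converges uniformly on $\mathbb R$ to $TW_\beta'(s+\cdot)$, which is positive.*

*(b) For fixed $A>0$ and $0\le u<1$, both $\mathbb Ee^{AZ}$ and $\mathbb EZ_u$ are bounded.*

*(c) Uniformly for $0<\varepsilon_1\le\varepsilon_2\le1$,*

$$\Pr\big[|\xi_i|\le\varepsilon_1\text{ and }|\xi_j|\le\varepsilon_2\text{ for some }i\ne j\big]\le C\varepsilon_1\varepsilon_2.$$

**Lemma 2.** *Assume (1.1) and $t/p^{1/3}\to\infty$, and fix $\varepsilon>0$. Let $u=u(p)\in(0,1]$ satisfy $u/\eta\to\infty$. Put $v=u\xi/\eta$ and $\chi(y)=\mathbf 1[y\ge y_0]$. There are real polynomials $q^-,q^+,l$ with $\deg q^\pm\le ut$ such that, on $(0,1)$,*

$$q^-\le\chi\le q^+,\qquad q^+-q^-=l^2\le C(1+|v|)^{-22}e^{uI(y)}.$$

*As a function of $v$, $l$ converges locally uniformly to a function $l_\infty$ with $\int l_\infty^2\,dv\le2\pi+\varepsilon$.*

We can now state the main result.

**Theorem 2.1.** *Assume (1.1), fix $s\in\mathbb R$, and let $t=t(p)$ satisfy $t/p^{1/3}\to\infty$. With $\eta$ as in (1.3) and $\nu$ ranging over all $t$-designs,*

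$$\begin{aligned}\sup_\nu H_\nu(s)&=H(s)+\pi\eta\,TW_\beta'(s)+o(\eta),\\ \inf_\nu H_\nu(s)&=H(s)-\pi\eta\,TW_\beta'(s)+o(\eta).\end{aligned}$$

No upper bound on $t$ is needed, and neither assumption (i) nor (ii) is used.

**Corollary 2.2.** *Assume (1.1) and fix $s$. For any sequence $t=t(p)\ge1$, let $e_p=\sup_\nu|H_\nu(s)-H(s)|$ over all $t$-designs. Then*

*(a) $e_p\to0$ if and only if $t/p^{1/3}\to\infty$;*

*(b) $e_p=O(p^{-2/3})$ if and only if $\liminf t/p^{5/3}>0$;*

*(c) $e_p=o(p^{-2/3})$ if and only if $t/p^{5/3}\to\infty$.*

To deduce this, suppose that $e_p\to0$ along a subsequence on which $t=O(p^{1/3})$. Choose $t'\ge t$ with $t'/p^{1/3}\to\infty$ so slowly that $e_p=o(\eta(t'))$. Every $t'$-design is a $t$-design, so this contradicts the theorem. Thus $e_p\to0$ forces $t/p^{1/3}\to\infty$, and all three claims follow from $e_p\asymp\eta$.

The theorem also locates the order at which the uncertainty equals the correction in (1.2). If $TW_\beta''(s)\ne0$, this happens at

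$$t\sim\pi^2\beta\left(\frac{TW_\beta'(s)}{TW_\beta''(s)}\right)^2\Big(\frac1{\sqrt n}+\frac1{\sqrt p}\Big)^{-10/3}.$$

At any fixed fraction of this order, a design can cancel the correction at $s$ entirely. More generally, when $t=O(p^{5/3})$, no formula depending only on $\beta,n,p,t,s$ has error $o(p^{-2/3})$ over all $t$-designs.

*Proof of Theorem 2.1.* In the first step we construct designs that move $H(s)$ by almost $\pi\eta\,TW_\beta'(s)$ in either direction. In the second we show that two designs differ at $s$ by at most $(2\pi+o(1))\eta\,TW_\beta'(s)$. Together these prove both formulas.

**Step 1: the lower bound.** Call a real Schwartz function $\psi$ *admissible* if $\inf\psi>-1$ and its Fourier transform has compact support disjoint from $[-1,1]$. Here $e^{\mathrm i\tau v}$ has frequency $\tau$. Given such a $\psi$, we first construct a function $g$ on $[0,1]$ with

$$\int_0^1gwQ\,dy=0\quad\text{for all polynomials }Q\text{ with }\deg Q\le\beta(p-1)+t, \tag{2.8}$$

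$$\sup_y|g(y)-\psi(\xi/\eta)|\to0,\qquad|g(y)|\le C_j(1+|\xi|/\eta)^{-j}\quad\text{for every }j. \tag{2.9}$$

Take $L=L_0+t+1$, so that $M=L-\alpha-\gamma=\beta(p-1)+t+1$ is an integer. By (2.4), $L^2-W(y)\sim t(t+d)$ uniformly for $|\xi|\le1$. In particular (2.7) applies to $J_L$.

Write $E_L(e^{\mathrm i\theta})=e^{\mathrm iS(\theta)}$. By (2.6), $S'=(L^2-W)/L$. Put $\kappa=S'(\theta_0)$. Equations (2.3) and (2.1) give

$$\frac\kappa r=\sqrt{\frac{L^2-W(y_0)}{y_0(1-y_0)}}\sim\frac1{\eta\Delta},$$

and then (2.7) gives $\kappa|\sin\theta_0|\to\infty$.

Let $\psi_+$ be the positive-frequency part of $\psi$, so that $\psi=2\operatorname{Re}\psi_+$. With $x_j=\kappa(\theta-\theta_0+2\pi j)$, define

$$\Pi(\theta)=2\sum_{j\in\mathbb Z}e^{-\mathrm ix_j}\psi_+(x_j),\qquad\Gamma(\theta)=\operatorname{Re}\big(e^{\mathrm iS(\theta)-\mathrm iS(\theta_0)}\Pi(\theta)\big).$$

Set $g(y(\theta))=\Gamma(\theta)-\Gamma(-\theta)$ for $\theta\in[-\pi,0]$, and $g=0$ outside $J_L$.

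By Poisson summation, $\Pi$ has only frequencies $\ge1$. The function $e^{\mathrm iS}w=\zeta^MD(\zeta)$ has only frequencies $\ge M$. For real $Q$ as in (2.8), $Q(y(\theta))\sin\theta$ is a trigonometric polynomial of degree at most $M$. Therefore

$$\int_0^1gwQ\,dy=-\frac{b-a}2\int_{-\pi}^{\pi}\Gamma\,wQ\sin\theta\,d\theta=0,$$

which is (2.8).

For (2.9), note that (2.7) gives $|\xi|/\eta\le C(1+|x_0|)^2$. When $\xi/\eta$ is bounded, both $x_0$ and $S(\theta)-S(\theta_0)$ equal $\xi/\eta+o(1)$. The distance from $-\theta$ to $\theta_0+2\pi\mathbb Z$ is at least $\max(|\theta-\theta_0|,|\sin\theta_0|)$, so the term $\Gamma(-\theta)$ tends to zero uniformly and decays at least as fast as the bound for $\Gamma(\theta)$. The rapid decay of $\psi_+$ now gives (2.9).

*The design.* Fix an integer $k\ge2$. Put

$$\bar g(y)=\sup_{x\le y}|g(x)|,\qquad\Phi(z)=\mathbf 1\Big[\sum_j\bar g(z_j)\le\eta^k\Big].$$

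Let $\nu$ have the following density with respect to the uniform measure:

$$f_\nu=1+\sum_i(-1)^{\beta(i-1)}g(y_i)\,\Phi(z^{(i)}). \tag{2.10}$$

We check positivity first. If $\Phi(z^{(i)})=1$ for some $i\ge2$, then $\sum_{j\ne i}\bar g(y_j)\le\eta^k$, because $\bar g$ is nondecreasing. Moreover $|g(y_i)|\le\bar g(y_1)$. Hence in every case

$$\sum_{i\ge2}|g(y_i)|\,\Phi(z^{(i)})\le\eta^k. \tag{2.11}$$

By (2.9) and $\inf\psi>-1$, the density $f_\nu$ is bounded above and bounded away from zero.

Next, let $P$ be a polynomial in $\Theta$ of degree at most $2t+1$. The density $f_\nu$ is invariant under left and right orthogonal (or unitary) multiplication, so we may average $P$ over these groups. The average is a symmetric polynomial of degree at most $t$ in the $y_i$, as one sees by evaluating it on diagonal matrices. By (2.2) and (2.8),

$$\mathbb E[(f_\nu-1)P]=\int\Phi(z)\int g(y)\,w(y)\,Q_z(y)\,P\big(y,(1-y)z\big)\,dy\,\lambda(dz)=0. \tag{2.12}$$

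Thus $\nu$ is a probability measure and an exact $t$-design.

*Its effect on $H$.* Fix $\varepsilon\in(0,1)$. Suppose that $|\xi_1|\le1$, $\xi_2\le-\varepsilon$ and $Z\le1/\eta$. For $j\ge2$ we have $y_j/(1-y_1)=y_j+o(\Delta)$, so this point has local coordinate at most $\xi_j/2$. By (2.9),

$$\sum_j\bar g(z^{(1)}_j)\le C_\varepsilon\eta^{k+2}Z\le\eta^k,$$

and hence $\Phi(z^{(1)})=1$. Splitting at $|\xi_1|=R\eta$ and using all three parts of Lemma 1, we get

$$\mathbb E\big[|g(y_1)|(1-\Phi(z^{(1)}))\big]\le C\eta\,(R^{-1}+R\varepsilon)+o(\eta).$$

Letting $\varepsilon\to0$ and then $R\to\infty$ shows that this expectation is $o(\eta)$. Now (2.9), (2.11) and Lemma 1(a) yield

$$H_\nu(s)-H(s)=\eta\,TW_\beta'(s)\int_{-\infty}^0\psi(v)\,dv+o(\eta). \tag{2.13}$$

It remains to choose $\psi$. Let $\mathcal K_N(x)=\sum_{|j|<N}(1-|j|/N)e^{\mathrm ijx}\ge0$ be the Fejér kernel. Let $\varrho$ be a Schwartz function with compactly supported Fourier transform and $0\le\varrho\le1=\varrho(0)$. For small $\delta$, the function

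$$\psi(v)=(1-\varepsilon)\,\varrho(\delta v)\big[\mathcal K_N((1+\varepsilon)v+\varepsilon)-1\big]$$

is admissible. Integration by parts gives

$$\lim_{N\to\infty}\lim_{\delta\to0}\int_{-\infty}^0\psi=\frac{1-\varepsilon}{1+\varepsilon}\sum_{j\ge1}\frac{2\sin j\varepsilon}{j}=\frac{1-\varepsilon}{1+\varepsilon}(\pi-\varepsilon).$$

This is arbitrarily close to $\pi$. Since $\int\psi=0$, the function $\psi(-v)$ gives the opposite sign.

**Step 2: the upper bound.** Fix $u\in(0,1)$ and $\varepsilon>0$, and take $q^\pm,l$ from Lemma 2. Apply the lemma a second time with $\bar u=\eta^{1/10}$ in place of $u$. Denote the resulting majorant by $\bar q$ and the resulting gap by $\bar l^2$. Then $\chi\le\bar q\le\chi+\bar l^2$. A subscript $i$ will denote evaluation at $y_i$.

Let $m=\lceil\log(1/\eta)\rceil$ and $B=\sum_{k=0}^m(-1)^ke_k$, where $e_k$ is the $k$th elementary symmetric polynomial in $p$ variables. Writing $\bar q$ also for the vector $(\bar q_i)$, put $Y=\sum_i\bar q_i$ and

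$$P^\pm=B(\bar q)+\sum_i(q_i^\pm-\bar q_i)\,\partial_iB(\bar q),$$

$$\mathcal R=\frac{Y^m}{m!}+\frac{Y^{m-1}}{(m-1)!}\sum_il_i^2+\Big(\sum_{k=0}^m\frac{Y^k}{k!}\Big)\sum_{i\ne j}(l_i^2+\bar l_i^2)\,\bar l_j^2.$$

These are symmetric polynomials in the $y_i$ of degree at most $ut+(m+1)\bar ut\le t$. They are therefore polynomials of degree at most $2t$ in $\Theta$, and every $t$-design integrates them exactly.

Let $\mathcal A$ be the event that all $y_j<y_0$, and $\mathcal A_i$ the event that $y_j<y_0$ for all $j\ne i$. Since $\sum_i\chi_i\le Y$, Bonferroni's inequalities give

$$|B(\chi)-\mathbf 1_{\mathcal A}|\le\frac{Y^m}{m!},\qquad|\partial_iB(\chi)+\mathbf 1_{\mathcal A_i}|\le\frac{Y^{m-1}}{(m-1)!}.$$

On the box $\prod_i[0,\bar q_i]$ we have $\partial_i^2B=0$ and $|\partial_i\partial_jB|\le\sum_{k\le m}Y^k/k!$. Expand $B(\chi)$ to first order and $\partial_iB(\chi)$ to zeroth order about $\bar q$. This gives

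$$\Big|P^\pm-\mathbf 1_{\mathcal A}+\sum_i(q_i^\pm-\chi_i)\mathbf 1_{\mathcal A_i}\Big|\le\mathcal R.$$

Hence $P^+-\mathcal R\le\mathbf 1_{\mathcal A}\le P^-+\mathcal R$ on the whole sphere, and

$$\sup_\nu H_\nu(s)-\inf_\nu H_\nu(s)\le\mathbb E\sum_il_i^2\,\mathbf 1_{\mathcal A_i}+4\,\mathbb E\mathcal R. \tag{2.14}$$

To estimate the right side, let $\mathcal W=\{|\xi|\le\eta^{4/5}\}$, and let $\mathcal P$ be the event that $\mathcal W$ contains at least two eigenvalues. By Lemma 1(c), $\Pr[\mathcal P]=O(\eta^{8/5})$. Outside $\mathcal W$, in both applications of Lemma 2, we have $|v|\ge\max(\eta^{-1/10},|\xi|)$. Therefore

$$l^2\le C\mathbf 1_{\mathcal W}+C\eta^2\varphi e^{uI},\qquad\bar l^2\le C\mathbf 1_{\mathcal W}+C\eta^2\varphi e^{\bar uI}. \tag{2.15}$$

In particular $Y\le CZ_{\bar u}$. Hölder's inequality gives

$$Z_{u_1}\le Z^{1-u_1/u_2}Z_{u_2}^{u_1/u_2}\qquad(0<u_1<u_2<1). \tag{2.16}$$

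Define $V=e^{A(1+Z)}(1+Z_{1/2})^{2\bar um}$, with $A$ a large constant. By (2.16), $Z\le Z_{\bar u}\le V$ and $Y^k/k!\le e^{-3k}V$ for $k\le m$. Thus

$$\mathcal R\le CV^3\mathbf 1_{\mathcal P}+C\eta^2V^2(1+Z_u).$$

Since $\bar um\to0$, Lemma 1(b) shows that each fixed moment of $V$ is bounded. Together with (2.16), it also shows that $Z_u$ has a bounded moment of some order greater than one. Hence

$$\mathbb E\mathcal R\le C\Pr[\mathcal P]^{3/4}+C\eta^2=O(\eta^{6/5}).$$

Consider finally the sum in (2.14). If $i\ge2$, $y_i\in\mathcal W$ and $\mathcal A_i$ holds, then $y_i\le y_1<y_0$, so $\mathcal P$ holds. By (2.15), the terms with $i\ge2$ contribute at most $C\,\mathbb E[Z\mathbf 1_{\mathcal P}+\eta^2Z_u]=o(\eta)$.

For $i=1$, the contribution from outside $\mathcal W$ is $O(\eta^2)$. Inside $\mathcal W$, dominated convergence and Lemma 1(a) apply. We obtain

$$\mathbb E\,l(y_1)^2=\frac\eta u\,TW_\beta'(s)\int l_\infty^2\,dv+o(\eta).$$

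Letting $u\to1$ and $\varepsilon\to0$ completes the proof. □

**Remarks:**

i) The theorem is unchanged if only finite, equally weighted designs are allowed. The measures (2.10) have full support, and $U$ has no atoms under them. By [18], the integrals of finitely many continuous functions against such a measure are reproduced by averaging over a finite set. Apply this to the monomials together with a continuous majorant and minorant of $\mathbf 1_{\mathcal A}$.

ii) Transposition gives the corresponding result for $p>n$. Real square matrices are excluded because there $\alpha=-1/2$, and the proof uses $\alpha\ge0$.

iii) For $t=O(p^{1/3})$ we have shown that the worst-case error stays bounded away from zero. We have not determined its value.

## 3. An example in which deconvolution fails

Given a $t$-design $\nu$, draw $\Theta\sim\nu$ and an independent $T\sim\chi_d^2/d$, and put $X=\sqrt{npT}\,\Theta$. All mixed moments of the entries of $X$ up to order $2t+1$ are Gaussian. The average eigenvalue is $T$, it is independent of $U$, and $\ell_1=UT$. Let $F_\nu$ be the distribution function of $(\ell_1-\mu)/\sigma$.

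**Theorem 3.1.** *Assume (1.1). Fix $s\in\mathbb R$, $0<\varepsilon<1/3$ and an integer $K\ge2$, and let $t=\lceil p^{1+2\varepsilon}\rceil$. There are $t$-designs $\nu_+$ and $\nu_-$ with bounded densities such that*

$$\max_{0\le m\le K}\ \sup_x\big|F_{\nu_\pm}^{(m)}(x)-F^{(m)}(x)\big|=O(p^{-K}),\qquad\pm\big(H_{\nu_\pm}(s)-H(s)\big)\ge c_0\,p^{-1/3-\varepsilon}.$$

Both ensembles satisfy condition (ii) whenever the Wishart ensemble does. Yet (1.2) cannot hold for both, since their left sides differ by much more than $p^{-2/3}$. A proof of (1.2) without (i) must therefore use some further property of Wishart matrices. The example does not suggest that (i) or (1.2) fails for Wishart matrices themselves.

The exponent $1/3$ cannot be lowered. For every $\varepsilon'>0$ we have $|T-1|\le p^{-1+\varepsilon'}$ outside an event of superpolynomially small probability. Up to such an error, $H_\nu(s)$ lies between $F_\nu(s-Cp^{-1/3+\varepsilon'})$ and $F_\nu(s+Cp^{-1/3+\varepsilon'})$. So if $F_\nu=TW_\beta+O(p^{-2/3})$ near $s$, then $H_\nu(s)=TW_\beta(s)+O(p^{-1/3+\varepsilon'})$.

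*Proof.* Here $\eta\asymp p^{-1/3-\varepsilon}$. Use (2.10) with admissible functions $\psi(v)$ and $\psi(-v)$, where $\int_{-\infty}^0\psi>0$. The assertion about $H_{\nu_\pm}$ is then (2.13), whatever the value of $k$.

For the other assertion, fix $m\le K$ and put

$$h(y)=\partial_x^m\Pr\Big[T<\frac{\mu+\sigma x}{py}\Big].$$

Then $F_\nu^{(m)}(x)-F^{(m)}(x)=\mathbb E[(f_\nu-1)h(y_1)]$.

The distribution function $F_T$ of $\chi_d^2/d$ satisfies $\sup_{\tau>0}\tau^a|F_T^{(j)}(\tau)|\le C_{a,j}\,p^j$ for fixed $a\ge0$ and $j\ge1$. For $y\ge1/p$, a range that contains $y_0$ and $y_1$, we have $\Delta/y\le Cp^{-2/3}$. On this range, uniformly in $x$,

$$|\partial_\xi^jh|\le C_j\,p^{(m+j)/3}.$$

Let $h_j$ be the Taylor polynomial of $h$ at $y_0$ of degree $j-1$. By (2.9) and (2.11),

$$\Big|\mathbb E[(f_\nu-1)h(y_1)]-\mathbb E\big[g(y_1)\Phi(z^{(1)})h_j(y_1)\big]\Big|\le Cp^{m/3}\big(\eta^k+(p^{1/3}\eta)^j\big).$$

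Since $j\le t$, equations (2.2) and (2.8) give

$$\mathbb E\sum_i(-1)^{\beta(i-1)}g(y_i)\,\Phi(z^{(i)})\,h_j(y_i)=0.$$

By (2.11), the terms with $i\ge2$ total at most $\eta^k\sup_{[0,1]}|h_j|\le C\eta^kp^{2(m+j)}$ in absolute value. Therefore

$$\big|F_\nu^{(m)}(x)-F^{(m)}(x)\big|\le Cp^{K/3-j\varepsilon}+Cp^{2(K+j)-k/3}.$$

Choose first $j$ and then $k$ large enough. □

## Appendix A. Proofs of the Lemmas

### A.1. Proof of Lemma 1

**Part (a).** Since $\alpha\ge0$, the eigenvalue density is log-concave on the ordered simplex. By Prékopa's theorem, $\xi_1$ has a log-concave density. If log-concave densities converge weakly to a continuous density, then the limit is log-concave and the convergence is uniform [4, Proposition 2]. This applies because $H\to TW_\beta$. Positivity follows from log-concavity and $0<TW_\beta<1$.

**Exponential moments of $Z$.** For a standard complex Gaussian matrix $X$ and $0<\tau<1$, Haagerup and Thorbjørnsen [9] give

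$$\mathbb E\operatorname{Tr}\big(XX^He^{\tau XX^H}\big)=\frac{p}{(1-\tau)^{n+p}}\sum_{j\ge0}\binom n{j+1}\binom{p-1}j\tau^{2j}.$$

The sum is the coefficient of $\zeta$ in $(1+\zeta)^n(1+\tau^2/\zeta)^{p-1}$. For $\tau\le1/2$, apply Cauchy's formula on $|\zeta|=\tau\sqrt{p/n}$. On this circle $|1+\zeta|\le(1+|\zeta|)e^{-c_0\tau(\arg\zeta)^2}$. Expanding the logarithms, we find that the terms of order $\tau^2$ cancel, and the expectation is at most

$$Cp^{1/2}\tau^{-3/2}\exp\big(\tau(\sqrt n+\sqrt p)^2+Cp\tau^3\big).$$

Take $\tau=p^{-1/3}/x$ with $x\ge1$. Then the expected number of eigenvalues of $XX^H$ above $(\sqrt n+\sqrt p)^2-xp^{1/3}$ is at most $Cx^{3/2}$. (If this threshold is below $(\sqrt n+\sqrt p)^2/2$, use the trivial bound $p$.) Hence

$$\tilde Z=\sum_i\varphi\big((\ell_i-\mu)/\sigma-s\big)$$

has bounded mean. The eigenvalues form a determinantal process with a projection kernel, and $0\le\varphi\le1$. Therefore $\mathbb Ee^{A\tilde Z}\le\exp\big((e^A-1)\mathbb E\tilde Z\big)=O(1)$.

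For real matrices we use a theorem of Forrester and Rains [8], also recalled in [2]. Superpose the spectra of $XX^T$ for independent real Gaussian matrices of sizes $p\times n$ and $(p+1)\times(n+1)$. The even-numbered points are then distributed as the spectrum in the complex $p\times n$ case. As $\varphi$ is nondecreasing, this couples the two cases so that $\tilde Z_{\rm real}\le1+2\tilde Z_{\rm complex}$.

Finally, $\ell_i=pTy_i$, so $Z\le\tilde Z$ on the event $T\ge1$. This event is independent of $Z$, and its probability tends to $1/2$. Hence $\mathbb Ee^{AZ}=O(1)$.

**An inequality for weighted polynomials.** Let $\alpha+\gamma<L\le L_0$ and $J_L=[a,b]$. Let $f=wQ$ with $\deg Q\le\beta(p-1)$. We claim that for $y\in(0,1)\setminus J_L$,

$$|f(y)|\,e^{I_L(y)-(L_0-L)G_L(y)}\le\frac4\pi\,\frac{(y-a)(y-b)}{b-a}\int_a^b\frac{|f(x)|}{(y-x)^2}\,dx. \tag{A.1}$$

The function $\mathcal F(\zeta)=\zeta^{\beta(p-1)}Q(y(\zeta))D(\zeta)$ is a polynomial, and $|\mathcal F|=|f|$ on the unit circle. At the point $\zeta_0\in(-1,1)$ corresponding to $y$, its modulus is the left side of (A.1). Cauchy's formula for $\mathcal F(\zeta)(1-\zeta^2)(1-\zeta_0\zeta)^{-3}$ gives

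$$\frac{|\mathcal F(\zeta_0)|}{(1-\zeta_0^2)^2}\le\frac2\pi\int_0^\pi\frac{|f(x)|\sin\theta}{|1-\zeta_0e^{\mathrm i\theta}|^4}\,d\theta,\qquad x=\tfrac{a+b}2+\tfrac{b-a}2\cos\theta.$$

Now (A.1) follows from the identities

$$|1-\zeta_0e^{\mathrm i\theta}|^2=\frac{4|\zeta_0|\,|y-x|}{b-a},\qquad(\zeta_0^{-1}-\zeta_0)^2=\frac{16(y-a)(y-b)}{(b-a)^2}.$$

**The bound on $\mathbb EZ_u$.** By (2.2), the one-point density is $\rho(y)=\int w(y)|Q_z(y)|\,\lambda(dz)$. It has mass $p$ and also satisfies (A.1). Take $L=L_0$, and fix $R\ge1$ with $\xi(b)\le R-1$. We split $(0,1)$ into three regions.

On $[a,y_0+R\Delta]$ the function $I$ is bounded. This region contributes at most $C\,\mathbb EZ$.

For $\xi(y)\ge R$ and $x\in J_{L_0}$ we have $(y-x)^{-2}\le\Delta^{-2}\varphi(\xi(x))$. So (A.1) gives

$$\rho(y)e^{I(y)}\le C\Delta^{-1}\xi^2\,\mathbb EZ.$$

In this region, by (2.3), $I'(y)\ge L_0\sqrt{(1-a/b)(1-b/y)}\ge c_0/\Delta$. Its contribution is therefore at most $C\int_R^\infty\xi^2e^{-(1-u)c_0(\xi-R)}d\xi=O(1)$.

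The region $y<a$ is empty if $\alpha=0$. Otherwise $a\ge c_0p^{-3}$, and so $I=O(1)$ within distance $p^{-6}$ of $a$. On the rest of the region we use $\rho(y)e^{I(y)}\le Cp/(a-y)$, which follows from (A.1). Thus $\int_0^a\rho e^I\,dy\le Cp\log p$. Since $\varphi\le Cp^{-4/3}$ on this region, its contribution tends to zero. This completes part (b).

**Part (c).** Take $L=\min\big(L_0,\sqrt{W(y_0-4\Delta)}\big)$. Then $L_0-L=O(p^{1/3})$ and $-C\le\xi(b_L)\le-4$. For $|\xi|\le1$ we have $G_L=O(p^{-1/3})$, so $(L_0-L)G_L=O(1)$.

Suppose that $|\xi_i|\le\varepsilon_1$ and $|\xi_j|\le\varepsilon_2$, and put $z_j=y_j/(1-y_i)$. Then $Q_{z^{(i)}}$ has the root $y'=z_j/(1+z_j)$, and $|y_i-y'|\le|y_i-y_j|$. In particular $|\xi(y')|\le3\varepsilon_2$, so $y'$ is at distance at least $\Delta$ from $J_L$.

For every $z$ such that $Q_z$ has a root $y'$ in this range, apply (A.1) to $w(y)Q_z(y)/(y-y')$. For $|\xi(y)|\le\varepsilon_1$ it gives

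$$w(y)|Q_z(y)|\le\frac{C\varepsilon_2}\Delta\int w(x)|Q_z(x)|\,\varphi(\xi(x))\,dx.$$

Integrate over these $y$ and $z$. By (2.2), the probability in (c) is at most $C\varepsilon_1\varepsilon_2\,\mathbb EZ$. □

### A.2. Proof of Lemma 2

We build $l$ from Chebyshev polynomials on nested intervals. Fix integers $N>N_0\ge10$. Put $\Lambda^2=t(t+2L_0)$ and

$$L_j=\sqrt{L_0^2+(j/N)^2\Lambda^2}\qquad(1\le j\le N),$$

so that $L_N=L_0+t$. Set $\tau_j=1/(8N)$ for $j\le N_0$, and $\tau_j=(1-1/N_0)/(2N)$ for $j>N_0$.

By (2.4), each $J_{L_j}$ with $j\ge1$ contains $[y_0-\Delta,y_0+\Delta]$. Let $r^{(j)}$ be its value of $r$ in (2.7), and define

$$\kappa_j=\Big\lfloor\frac{\tau_j\,u\,r^{(j)}}{\eta\Delta}\Big\rfloor.$$

By (2.7) and $u/\eta\to\infty$, we have $\kappa_j|\sin\theta_0|\to\infty$. From (2.1), (2.3) and the definition of $L_j$,

$$\kappa_j\sim\frac{\tau_j\,u\,j\Lambda^2}{NL_j},\qquad L_j-L_{j-1}\ge\frac{(j-\frac12)\Lambda^2}{N^2L_j}.$$

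Since $2N\tau_j\,j<j-\frac12$ for every $j$, we conclude that

$$2\kappa_j\le u\,(L_j-L_{j-1}). \tag{A.2}$$

Let $\mathcal C_j=\cos\kappa_j\theta$ be the Chebyshev polynomial of $J_{L_j}$. By moving the right endpoint of the interval to the right, we can prescribe $\kappa_j\theta_0$ modulo $2\pi$. The required change in $\theta_0$ is at most $2\pi/\kappa_j=o(|\sin\theta_0|)$. Hence $r=(y_0-a)\tan(|\theta_0|/2)$ changes only by a factor $1+o(1)$.

By (2.7), we can therefore arrange that

$$\mathcal C_j\to\sin(\tau_jv+\vartheta_j)$$

locally uniformly in $v$, together with the first derivative, and with equality at $v=0$. We choose $\vartheta_j=0$ for $j\le N_0$, and $\vartheta_j=\pi(j-N_0-1)/(N-N_0)$ for $j>N_0$.

Define $l$ as the multiple of $v^{-N_0-1}\prod_j\mathcal C_j$ with $l(y_0)=1$. The first $N_0+1$ factors vanish at $v=0$, so $l$ is a polynomial with only real roots. By (A.2), $2\deg l\le ut$.

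The identity $\prod_{j=0}^{k-1}\sin(x+\pi j/k)=2^{1-k}\sin kx$ shows that the normalizing constant converges and that

$$l\to l_\infty(v)=\frac{\sin\tau v}{\tau v}\left(\frac{\sin(v/8N)}{v/8N}\right)^{N_0},\qquad\tau=\frac12\Big(1-\frac{N_0}N\Big)\Big(1-\frac1{N_0}\Big).$$

Thus $\int l_\infty^2\le\pi/\tau\le2\pi+\varepsilon$, provided $N_0$ and $N/N_0$ are large.

Since $|\mathcal C_j|\le1$ on $J_{L_j}$, the maximum principle for $\zeta^{\kappa_j}\mathcal C_j(y(\zeta))$ gives $|\mathcal C_j|\le e^{\kappa_jG_{L_j}}$. The function $G_L$ decreases in $L$, so (A.2) and (2.5) give

$$\sum_j2\kappa_jG_{L_j}\le u\int_{L_0}^\infty G_L\,dL=uI.$$

This proves the stated bound on $l^2$ for $|v|\ge1$. For $|v|\le1$ it follows from the local uniform convergence.

It remains to apply the Markov–Stieltjes construction [19, §3.411]. Let $q^\pm$ be the polynomials of degree at most $2\deg l$ that interpolate $\chi$ at the roots of $l^2$, counted with multiplicity, and satisfy $q^+(y_0)=1$ and $q^-(y_0)=0$. Then $q^+-q^-=l^2$.

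If the roots of $l$ are simple, the interpolation conditions and Rolle's theorem account for all zeros of $(q^\pm)'$. This gives $q^-\le\chi\le q^+$ on all of $\mathbb R$. If there are repeated roots, separate them slightly and pass to the limit. The interpolants converge because $\chi$ is constant near each root. □

## References

[1] I. Benjamini, O. Gurel-Gurevich, R. Peled, On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261, 2012.

[2] F. Bornemann, Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge, arXiv:2403.07628, 2024.

[3] V.S. Buyarov, E.A. Rakhmanov, Families of equilibrium measures in an external field on the real axis, *Sb. Math.*, 190:791–802, 1999.

[4] M. Cule, R. Samworth, Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density, *Electron. J. Stat.*, 4:254–270, 2010.

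[5] I. Diakonikolas, P. Gopalan, R. Jaiswal, R.A. Servedio, E. Viola, Bounded independence fools halfspaces, *SIAM J. Comput.*, 39:3441–3462, 2010.

[6] N. El Karoui, A rate of convergence result for the largest eigenvalue of complex white Wishart matrices, *Ann. Probab.*, 34:2077–2117, 2006.

[7] O.N. Feldheim, S. Sodin, A universality result for the smallest eigenvalues of certain sample covariance matrices, *Geom. Funct. Anal.*, 20:88–123, 2010.

[8] P.J. Forrester, E.M. Rains, Interrelationships between orthogonal, unitary and symplectic matrix ensembles, in *Random Matrix Models and Their Applications*, MSRI Publ. 40, 171–207, 2001.

[9] U. Haagerup, S. Thorbjørnsen, Random matrices with complex Gaussian entries, *Expo. Math.*, 21:293–337, 2003.

[10] S.-H. Hung, Random quantum circuits beyond moment matching, arXiv:2610.02135, 2026.

[11] K. Johansson, Shape fluctuations and random matrices, *Comm. Math. Phys.*, 209:437–476, 2000.

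[12] I.M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, *Ann. Stat.*, 29:295–327, 2001.

[13] Z.-W. Liu, S. Lloyd, E.Y. Zhu, H. Zhu, Generalized entanglement entropies of quantum designs, *Phys. Rev. Lett.*, 120:130502, 2018.

[14] Z. Ma, Accuracy of the Tracy–Widom limits for the extreme eigenvalues in white Wishart matrices, *Bernoulli*, 18:322–359, 2012.

[15] B. Nadler, On the distribution of the ratio of the largest eigenvalue to the trace of a Wishart matrix, *J. Multivariate Anal.*, 102:363–371, 2011.

[16] E.B. Saff, V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[17] K. Schnelli, Y. Xu, Convergence rate to the Tracy–Widom laws for the largest eigenvalue of sample covariance matrices, arXiv:2108.02728, 2021.

[18] P.D. Seymour, T. Zaslavsky, Averaging sets: a generalization of mean values and spherical designs, *Adv. Math.*, 52:213–240, 1984.

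[19] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[20] J.D. Vaaler, Some extremal functions in Fourier analysis, *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
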